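# On IOM(q): An Area Condition for Convergence on Normal Matrices, and a Logarithmic Choice of q for Analytic Spectral Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incomplete orthogonalization method IOM(q) orthogonalizes each new Krylov vector against the last q vectors only. Its standard residual bounds need a well conditioned basis. We prove convergence without this assumption.

Let K be a compact set with connected complement whose convex hull excludes the origin, and let A be normal with spectrum in K. Under an area condition on the initial residual, IOM(q) does not break down, and it converges with a factor as close as we please to the worst-case factor of full GMRES on K. The required q is independent of the order of A and of the number of steps. The condition holds for every initial residual if K has zero area. For a Gaussian initial residual it holds with probability tending to one if the limiting eigenvalue distribution fills K. An example shows that it cannot be omitted.

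We also study the basis when the Arnoldi matrix is of Szegő type for an analytic curve, a class that includes nonnormal operators. There q = O(log m) keeps m basis vectors nearly orthonormal, and we find the best constant. All results concern exact arithmetic.

**Key words.** IOM(q), FOM, DQGMRES, truncated, Krylov subspace, basis vector, convergence, Berger–Shaw inequality

**AMS(MOS) subject classifications.** 65F10, 47B20, 30E10

## 1 Introduction

We are concerned with a large unsymmetric linear system

$$Ax=b. \tag{1}$$

FOM and GMRES solve (1) with long recurrences, and by the theorem of Faber and Manteuffel [8] these can be shortened without loss only for very special matrices. Saad [14] proposed to shorten them anyway. The resulting method IOM(q) is equivalent to truncated ORTHORES [15], and DQGMRES(q) [17] is its quasi-minimal residual companion. The same basis is now used in sketched Krylov methods [12, 13].

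Jia [10] records Saad's conjecture [15] that IOM(q) converges when q is large enough, meaning close to the number of steps m. He proved that IOM(q) behaves like FOM as long as its basis is well conditioned, and he showed that the basis can be ill conditioned even for nearly symmetric A. His heuristic rule for q has the form $m-q\lesssim 1/\|A-A^H\|$. The later analyses [17, 19] also depend on properties of the computed basis. Truncated ORTHOMIN has an a priori bound [6], but that bound rests on a minimization property which IOM(q) lacks, and it does not improve with q.

Two questions thus remain. Can a fixed q give nearly the rate of the full method, however ill conditioned the basis becomes? And how large must q be to keep the basis well conditioned? We prove one main result for each.

The first (Theorems 1–3) concerns normal matrices with spectrum in or near a compact set K with connected complement. Under an area condition on the initial residual, and for q large, the banded Hessenberg matrix H of IOM(q) satisfies

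$$\|P(H)\|\le\max_K|P|+\delta$$

for a given polynomial P and tolerance δ, however many steps are taken. If the convex hull of K excludes the origin, the unmodified and unrestarted method therefore converges at nearly the worst-case GMRES rate. The unsymmetry of A may be arbitrarily large. The area condition is void when K has zero area, for example when K is an arc or a cross.

The second (Theorems 4–6) concerns problems whose Arnoldi matrix is of Szegő type for a smooth curve. The loss of orthogonality is then controlled by m times the tail of the Laurent series of the conformal map. For an analytic curve this gives q = O(log m), with a sharp constant.

The first proof uses a quantity that increases along the iteration. For q = 1 this monotonicity is of the kind familiar from restarted methods [7]. The new step is to compare this quantity with the area of K, by the argument of Berger and Shaw [1] as extended by Voiculescu [21], and so to exclude large coefficients far from the diagonal. The second proof is related to Szegő's asymptotics for polynomials orthogonal on a curve [20], to Toeplitz limits of Hessenberg matrices [18], and to the stability of the Lanczos method for regular spectral distributions [4].

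Section 2 fixes the notation. Section 3 contains the convergence theory, and Section 4 treats the choice of q. Section 5 applies the results to model problems, and Section 6 concludes.

## 2 FOM and IOM(q)

We allow A to be a matrix or a bounded operator on a Hilbert space. Let $r^{(0)}=b-Ax^{(0)}\ne0$, $\beta=\|r^{(0)}\|$ and $v_1=r^{(0)}/\beta$. The incomplete orthogonalization process is

$$h_{j+1,j}v_{j+1}=Av_j-\sum_{i=\max(1,j-q+1)}^{j}h_{ij}v_i,\qquad h_{ij}=v_i^HAv_j, \tag{2}$$

with $h_{j+1,j}\ge0$ and $\|v_{j+1}\|=1$. All other $h_{ij}$ are zero.

The process *terminates* when $h_{j+1,j}=0$. For the analysis we then continue it with any unit vector orthogonal to the last q, replacing A by a direct sum of copies of A if necessary. Thus $V=(v_1,v_2,\dots)$ and $H=(h_{ij})$ are always infinite, and $AVy=VHy$ for finitely supported y. We write $V_m$ and $H_m$ for their leading sections, and $B_m=V_m^HV_m$.

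Any q+1 consecutive $v_j$ are orthonormal. Hence

$$\|Vy\|\le\sqrt{k}\,\|y\|\quad\text{if } y \text{ is supported in } k(q+1)\text{ consecutive indices}, \tag{3}$$

with equality for k = 1.

The IOM(q) iterate is $x^{(0)}+\beta V_mH_m^{-1}e_1$, with residual $\tilde r^{(m)}$. The method *breaks down* at step m if $H_m$ is singular. FOM is the case q = ∞, and its residual is $r^{(m)}$. Put

$$s_m=\min\{\|\beta e_1-Hy\|: y\in\operatorname{span}(e_1,\dots,e_m)\}.$$

DQGMRES(q) uses the minimizing y, and its residual norm is at most $\sqrt{m+1}\,s_m$. Before termination,

$$s_m^{-2}=\sum_{j=0}^m\|\tilde r^{(j)}\|^{-2},\qquad \|\tilde r^{(m)}\|\le(1+\|H\|\,\|H_m^{-1}\|)\,s_m. \tag{4}$$

The identity is the standard relation between FOM and GMRES [2, 16], applied to H; a term counts as zero if $H_j$ is singular. The inequality follows by applying $I-HEH_m^{-1}E^H$, with $E=(e_1,\dots,e_m)$, to the minimizing vector $\beta e_1-Hy$.

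## 3 Basic properties and convergence analysis

Fix a compact set $K\subset\mathbb C$ with connected complement. Let $|K|$ be its area and $\|P\|_K=\max_K|P|$. Let $Q_k$ be the orthogonal projector on the Krylov subspace $\mathcal K_k(r^{(0)},A)$, and put

$$a_q=\|(I-Q_{2q})A^HQ_{\lfloor\sqrt q\rfloor}\|_F^2 .$$

We say that the **area condition** holds with tolerance η if A is normal, its spectrum lies within distance η of K, and

$$a_q\ge |K|/\pi-\eta. \tag{5}$$

Theorem 3 will show when (5) holds. After scaling, we may assume in the proofs that K lies in the open unit disc and that $\|A\|\le1$.

An entry $h_{ij}$ *crosses the cut* n if $i\le n<j$. The *mass* of a set of entries is the sum of their squared moduli. Define $F_0=0$ and

$$F_n=h_{n+1,n}^2-\sum_{i\le n<j}|h_{ij}|^2 .$$

**Lemma 1** *Let A be normal with $\|A\|\le1$. Then $F_n$ is nondecreasing, and $F_n\ge a_q$ for $n\ge\lfloor\sqrt q\rfloor$. The entries crossing any one cut have mass at most 1, and $\|H\|\le4$.*

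Proof. From the definition,

$$F_n-F_{n-1}=\sum_i|h_{in}|^2-\sum_j|h_{nj}|^2. \tag{6}$$

The first sum is $\|Av_n\|^2$. The entries of row n are $v_n^HAv_j$ for $\max(1,n-1)\le j\le n+q-1$, and these $v_j$ are orthonormal. If $\Pi_n$ is the orthogonal projector on their span, the second sum is therefore $\|\Pi_nA^Hv_n\|^2$. By normality,

$$F_n-F_{n-1}=\|(I-\Pi_n)A^Hv_n\|^2\ge0. \tag{7}$$

If the process terminates within 2q steps, then $\mathcal K_{2q}$ is a finite dimensional invariant subspace. It reduces A, so $a_q=0$. Otherwise $\Pi_n\le Q_{2q}$ for $n\le\sqrt q$, and summing (7) gives $F_{\lfloor\sqrt q\rfloor}\ge a_q$.

Since $F_n\ge0$, the mass crossing the cut n is at most $h_{n+1,n}^2\le1$. Partition the indices into consecutive blocks of length q. Then H is block tridiagonal, and its off-diagonal blocks have norm at most 1. If the block J′ precedes the block J, then

$$V_J^HAV_J=H_{JJ}+V_J^HV_{J'}H_{J'J}.$$

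So the diagonal blocks have norm at most 2, and $\|H\|\le4$. □

The next lemma adapts the Berger–Shaw inequality [1, 21]. We include the argument.

**Lemma 2** *Let $T=(t_{ij})$ be a bounded operator on $\ell^2(\mathbb Z)$ with $t_{ij}=0$ for $i>j+1$. Suppose that $\|T^Hx\|\le\|Tx\|$ for all x, and that $\|P(T)\|\le\|P\|_K$ for all polynomials P. Then*

$$f:=|t_{10}|^2-\sum_{i\le0<j}|t_{ij}|^2\le |K|/\pi .$$

Proof. We may assume f > 0. Split the indices into $i\le0$ and $i>0$, and write

$$T=\begin{pmatrix}T_-&X\\ Y&T_+\end{pmatrix}.$$

Then X is Hilbert–Schmidt and Y has rank one. Compressing $T^HT-TT^H\ge0$ gives

$$T_+^HT_+-T_+T_+^H\ge YY^H-X^HX .$$

Thus the self-commutator on the left is a positive operator plus a trace class operator. Its trace $\tau\in(-\infty,\infty]$ is independent of the orthonormal basis, and $\tau\ge f$.

By (6), applied to T, the analogue of f at every cut n > 0 is at least f. Hence $t_{n+1,n}\ne0$ for n > 0, and $T_+$ is cyclic.

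For $\lambda\notin K$, Runge's theorem gives P with $|P(\lambda)|>\|P\|_K$, so $T-\lambda$ is invertible. Since X and Y are compact, $T_+-\lambda$ is Fredholm on the connected set $\mathbb C\setminus K$, and it is invertible for large λ. The spectrum of $T_+$ is therefore discrete in $\mathbb C\setminus K$. Its union K′ with K is a compact subset of the closed unit disc, with connected complement and area $|K|$.

Choose finitely many disjoint closed discs, with centers $z_k$ and radii $r_k$, inside the open unit disc and outside K′. With S the unilateral shift, put

$$Z=T_+\oplus\bigoplus_k(z_k+r_kS).$$

By Runge's theorem, the projectors on the summands are norm limits of polynomials in Z. Hence Z is cyclic. In its Arnoldi basis, (6) shows that the trace of its self-commutator is at most $\|Z\|^2\le1$. This trace equals $\tau+\sum r_k^2$. By Vitali's covering theorem, $\sum r_k^2$ can be made arbitrarily close to $1-|K|/\pi$. Therefore $f\le\tau\le|K|/\pi$. □

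The two lemmas work against each other. Entries far from the diagonal lower $F_n$, and the remaining entries cannot contribute much more than $|K|/\pi$. Once $F_n$ is near this value, the far entries must stay small forever.

**Lemma 3** *For every η > 0 there is an integer D with the following property, for all q. Let A be normal, with $\|A\|\le1$ and spectrum within distance 1/D of K. Let J consist of D consecutive positive integers, and let $F_n\ge|K|/\pi-\eta$ on J. Then the entries that cross every cut in J have mass at most 2η.*

Proof. Suppose that there is a counterexample for every D. An entry crossing all cuts in J has $j-i\ge D$, so q > D. For $j\in J$ put

$$w_j=\sum_{i<j}\min(j-i,D)\,|h_{ij}|^2 .$$

The entry $h_{ij}$ crosses at least $\min(j-i,D)$ of the cuts in $[\min J-D,\max J)$. Hence $\sum_{j\in J}w_j\le2D$ by Lemma 1. Averaging over the middle third of J, we find n there with

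$$\sum_{j\in J}\frac{w_j}{(1+|j-n|)^2}\le C_0,$$

where $C_0$ is an absolute constant.

Relabel the indices so that n = 0, and extend H by zero to $\ell^2(\mathbb Z)$. Along a subsequence D → ∞, the matrices H converge entrywise to a Hessenberg matrix T. For fixed j and d, and large D,

$$\sum_{i\le j-d}|h_{ij}|^2\le C_0(1+|j|)^2/d .$$

So every column converges in norm. Since $\|H\|\le4$, it follows that $P(H)\to P(T)$ strongly for every polynomial P.

Let x be finitely supported. Then $P(A)Vx=VP(H)x$, and by (3) the norm of V on the support of $P(H)x$ is eventually at most $\sqrt{\deg P+1}$. Moreover, V is eventually isometric on every fixed finite set of indices, since q → ∞. Consequently

$$(P_1(A)Vx)^HP_2(A)Vy\longrightarrow (P_1(T)x)^HP_2(T)y$$

for all polynomials $P_1,P_2$ and all finitely supported x, y. This gives $\|P(T)\|\le\|P\|_K$. By normality it also gives

$$|x^HTy|=\lim|(A^HVx)^HVy|\le\lim\|AVx\|\,\|y\|=\|Tx\|\,\|y\|.$$

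Thus T satisfies the hypotheses of Lemma 2.

The entries that cross all of J eventually avoid any fixed finite set of positions, and they have mass greater than 2η. Fatou's lemma therefore yields

$$|t_{10}|^2-\sum_{i\le0<j}|t_{ij}|^2\ge(|K|/\pi-\eta)+2\eta,$$

which contradicts Lemma 2. □

We can now prove the first main result.

**Theorem 1** *For every polynomial P and every δ > 0 there are $q_0$ and η > 0, depending only on K, P and δ, with the following property. If $q\ge q_0$ and the area condition holds with tolerance η, then*

$$\|P(H)\|\le\|P\|_K+\delta .$$

Proof. Let $L\ge1$ bound the degree of P. In this proof C denotes constants that depend only on P. Fix $M\ge4L$ and $\eta_1>0$ with $\varepsilon:=2\sqrt{M\eta_1}\le1$. Let D be given by Lemma 3 for $\eta_1$, and let $\eta\le\min(\eta_1,1/D)$. Take q so large that

$$d:=\lfloor q/M\rfloor\ge\max(D,\sqrt q).$$

Write $H=H'+H''$, where $H''$ consists of the entries with $j-i\ge2d$. Such an entry crosses all cuts in $(sd,(s+1)d]$ for $s=\max(1,\lceil(i-1)/d\rceil)$. Group the entries of $H''$ according to s. By Lemmas 1 and 3, each group has mass at most $2\eta_1$. Different groups occupy different rows, and each column meets at most $q/d\le2M$ groups. Hence $\|H''\|\le\varepsilon$ and $\|H'\|\le5$, and

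$$\|P(H)-P(H')\|\le C\varepsilon. \tag{8}$$

Let x be supported in $\ell=\lfloor q/2\rfloor$ consecutive indices. The vectors $H'^kx$, $k\le L$, are all supported in one interval of length at most $\ell+2dL\le q$. Also

$$A^kVx-VH'^kx=\sum_{l<k}A^{k-1-l}VH''H'^lx .$$

By (3) we obtain

$$\|P(H')x\|=\|VP(H')x\|\le(\|P(A)\|+C\varepsilon)\|x\|. \tag{9}$$

It remains to remove the restriction on x. The matrix $Z=P(H')^HP(H')$ has norm at most C, and $Z_{jk}=0$ for $|j-k|>2dL$. Partition the integers into intervals of length ℓ, and let $Z_0$ be the corresponding block diagonal part of Z. Then (9) bounds $\|Z_0\|$.

For arbitrary x, the form $x^H(Z-Z_0)x$ involves only the components of x within distance 2dL of a division point. Averaged over the ℓ translates of the partition, their squared norm is at most $(4dL/\ell)\|x\|^2$. Therefore

$$\|P(H')\|^2\le(\|P(A)\|+C\varepsilon)^2+C/M .$$

Finally, by normality $\|P(A)\|\le\|P\|_K+o(1)$ as η → 0. We combine these bounds with (8), and choose first M, then $\eta_1$, and then η and $q_0$. □

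For $0\notin K$ put

$$\rho_K=\lim_{L\to\infty}\ \min\{\|P\|_K:\deg P\le L,\ P(0)=1\}^{1/L}.$$

Then $\rho_K<1$. This is the worst-case asymptotic convergence factor of full GMRES for normal matrices with spectrum in K; see [5].

**Theorem 2** *Let $0\notin K$ and $\rho_K<\theta<1$. There are $q_0$, η > 0 and C, depending only on K and θ, such that the following holds whenever $q\ge q_0$ and the area condition holds with tolerance η.*

*1. If the process terminates, it gives the exact solution. At every step m before termination, both $\min_{j\le m}\|\tilde r^{(j)}\|$ and the residual norm of DQGMRES(q) are at most $C\theta^m\|r^{(0)}\|$.*

*2. If the convex hull of K excludes the origin, then IOM(q) never breaks down, and at every step*

$$\|\tilde r^{(m)}\|\le C\theta^m\|r^{(0)}\|. \tag{10}$$

Proof. Part 1. Take $\theta_1\in(\rho_K,\theta)$, and choose L and P with $\deg P\le L$, $P(0)=1$ and $\|P\|_K<\theta_1^L$. By Theorem 1 we can arrange that $\|P(H)\|\le\theta_1^L$. Then

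$$s_m\le\beta\|P(H)^{\lfloor m/L\rfloor}e_1\|\le\beta\,\theta_1^{m-L}.$$

By (4), both residual norms are at most $\sqrt{m+1}\,s_m$, and the bound follows. If $h_{m+1,m}=0$, the eigenvalues of $H_m$ are eigenvalues of H. Zero is not among them, because $\|P(H)\|<1=P(0)$. So the iterate exists and is exact.

Part 2. There is $\zeta\in\mathbb C$ with $2\nu:=|\zeta|-\|z-\zeta\|_K>0$. By Theorem 1 we can also arrange that $\|H-\zeta\|\le|\zeta|-\nu$. Then $\|H_m^{-1}\|\le1/\nu$ for all m, and (10) follows from (4). □

We now examine the area condition. The *spectral measure* of $r^{(0)}$ is the probability measure μ with $v_1^Hf(A)v_1=\int f\,d\mu$ for all continuous f.

Say that a probability measure μ on K **fills** K if there is an open set $\Omega\subset K$ with $|K\setminus\Omega|=0$ such that, for every compact $E\subset\Omega$,

$$\|p\|_E\le C_E\|p\|_{L^2(\mu)}\quad\text{for all polynomials } p. \tag{11}$$

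By the mean value property, this holds if $|\partial K|=0$ and μ dominates a positive multiple of area on each compact subset of the interior of K. By Cauchy's formula, it also holds if K is bounded by a rectifiable Jordan curve and μ dominates a positive multiple of arc length on that curve.

**Theorem 3** *1. If $|K|=0$, then (5) holds for every q, η and $r^{(0)}$.*

*2. Let μ fill K and let η > 0. For every sufficiently large q there is a weak neighborhood of μ, depending on q, such that (5) holds whenever A is normal with spectrum within distance η of K and the spectral measure of $r^{(0)}$ lies in this neighborhood.*

Proof. Part 1 is clear, so let $|K|>0$. Then μ has infinite support. Near μ, the number $a_q$ is thus a continuous function of finitely many moments of the spectral measure. It suffices to prove $\liminf_q a_q\ge|K|/\pi$ for μ itself.

Let $\mathcal P$ be the closure of the polynomials in $L^2(\mu)$. Let $\varphi_1,\varphi_2,\dots$ be the orthonormal polynomials, and let S be multiplication by z on $\mathcal P$. Then

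$$a_q\ge\sum_{i\le\sqrt q}\operatorname{dist}(\bar z\varphi_i,\mathcal P)^2=\sum_{i\le\sqrt q}\big(\|S\varphi_i\|^2-\|S^H\varphi_i\|^2\big)\longrightarrow\operatorname{tr}(S^HS-SS^H).$$

The operator S is cyclic and its self-commutator is positive, so the self-commutator is trace class [1]. For such an operator, the trace formula of Helton–Howe and Carey–Pincus [3, 9, 11] provides an integrable function $g\ge0$ on the plane with $\pi\operatorname{tr}(S^HS-SS^H)=\int g$. Moreover $g(\lambda)=-\operatorname{ind}(S-\lambda)$ for almost every λ at which $S-\lambda$ is Fredholm.

Let $\lambda\in\Omega$. Apply (11) to $(z-\lambda)p$ on a small circle about λ. By the maximum principle, $\|(z-\lambda)p\|_{L^2(\mu)}$ controls p inside the circle, and it clearly controls the norm of p outside. So $S-\lambda$ is bounded below. Its range is the kernel of the bounded functional $p\mapsto p(\lambda)$, so its index is −1. Hence $\int g\ge|\Omega|=|K|$. □

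**Remarks.**

1. Theorem 2 uses no information about $B_m$. It remains valid after m exceeds the order of A, when $B_m$ is singular.

2. Restarted GMRES also attains any factor $\theta>\rho_K$ with fixed storage, as an immediate consequence of residual minimization. Theorem 1 takes the place of that property for IOM(q).

**Example.** We show that (5) cannot be omitted from Part 2 of Theorem 2. Let $u_1,\dots,u_{q+2}$ be an orthonormal basis, and put

$$x=0.28u_1+0.96u_2,\qquad x'=0.96u_{q+1}+0.28x.$$

Define an orthogonal matrix W by

$$Wu_1=-0.96u_1+0.28u_2,\qquad Wu_j=u_{j+1}\quad(2\le j<q),\qquad Wu_q=0.28u_{q+1}-0.96x,$$

$$Wu_{q+1}=-0.8x'+0.6u_{q+2},\qquad Wu_{q+2}=0.6x'+0.8u_{q+2}.$$

Apply (2) to W with $v_1=u_1$. Then $v_j=u_j$ for $j\le q+1$. The next two vectors are multiples of $y=0.6u_{q+2}-0.06272u_1$ and of y′, the component of $0.28u_1+0.16u_2$ orthogonal to y. In the basis $u_{q+1},y,y'$, the trailing block of $H_{q+3}$ is, to five decimals,

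$$M=\begin{pmatrix}-0.76800&0.34560&0.01668\\ 1&0.77611&0.08378\\ 0&0.49504&-0.57626\end{pmatrix},\qquad \det(I-M)<-0.002 .$$

The matrix M does not depend on q. Choose $z_0>1$ with $\det(z_0-M)<0$. The only nonzero entry above this block is $h_{2,q+1}$, so expansion of the determinant gives

$$\det(z_0-H_{q+3})=z_0^{q-1}(z_0+0.96)\det(z_0-M)+O(1).$$

For every large q, the matrix $H_{q+3}$ therefore has a real eigenvalue $z_q>z_0$. The normal matrix $A=I-W/z_q$ has its spectrum in the fixed disc $|z-1|\le1/z_0$, and IOM(q) breaks down on it at step q+3.

## 4 Choice of q

We now ask how large q must be for $B_m$ to stay close to the identity. In this section A need not be normal. Let

$$\psi(w)=w+\sum_{k\ge0}c_kw^{-k},\qquad\sum_k k|c_k|<\infty,$$

be injective on $|w|\ge1$, with $\psi'\ne0$ there. It maps the exterior of the unit circle onto the exterior of a Jordan curve. Normalizing the leading coefficient is harmless, since positive scaling of A does not change V.

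Let Ψ be the infinite Hessenberg Toeplitz matrix with $\Psi_{j+1,j}=1$ and $\Psi_{ij}=c_{j-i}$ for $i\le j$. For a finite or infinite square matrix X put

$$\|X\|_v=\sum_{i,j}|X_{ij}-X_{i-1,j-1}|,$$

where entries with an index 0 are zero. This is the total variation of X along its diagonals.

We say that $(A,r^{(0)})$ is of **Szegő type** for ψ if the full Arnoldi process does not terminate and its Hessenberg matrix G has the form

$$G=R^{-1}\Psi R,\qquad R\text{ upper triangular},\qquad\|R\|_v+\|R^{-1}\|_v<\infty. \tag{12}$$

The pair $(\Psi,e_1)$ is a nonnormal example. Theorem 6 supplies normal ones.

For an m×m matrix Z, let $|Z|_1$ be the sum of the moduli of the entries in its first m−1 columns. Every absolute row sum and column sum of X is at most $\|X\|_v$, and hence so is $\|X\|$. For upper triangular Y, this bound and the discrete product rule give

$$\|XY\|_v\le2\|X\|_v\|Y\|_v,\qquad|XZY|_1\le\|X\|_v\,|Z|_1\,\|Y\|_v. \tag{13}$$

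Below, c and C are positive constants independent of m and q. In products with m×m matrices, G, Ψ and R stand for their leading sections. We write $[G,X]=GX-XG$.

**Lemma 4** *Assume (12). If X is m×m and upper triangular with $X_{11}=0$, then*

$$c\|X\|_v\le|[G,X]|_1\le C\|X\|_v .$$

*Moreover, $\sum_{i,j}|G_{ij}-\Psi_{ij}|<\infty$.*

Proof. First let G = Ψ. Put $\Delta_{ij}=X_{i,j+1}-X_{i-1,j}$ for $1\le i\le m$ and $1\le j<m$, so that $|\Delta|_1=\|X\|_v$. With entries outside their ranges taken as zero, telescoping gives

$$[\Psi,X]_{ij}=-\Delta_{ij}+\sum_{k\ge1}c_k\sum_{l=1}^k\Delta_{i+l,\,j-k+l-1}.$$

The right side is $-f(\mathsf U,\mathsf R)\Delta$. Here $(\mathsf U\Delta)_{ij}=\Delta_{i+1,j}$ and $(\mathsf R\Delta)_{ij}=\Delta_{i,j-1}$ are commuting contractions for $|\cdot|_1$, and

$$f(x,y)=1-\sum_{k\ge1}c_k\sum_{l=1}^kx^ly^{k+1-l}=\frac{\psi(1/x)-\psi(1/y)}{1/x-1/y}. \tag{14}$$

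The Taylor coefficients of f are absolutely summable. By the assumptions on ψ, f has no zero on the closed unit bidisc. By Wiener's lemma, the Taylor coefficients of 1/f are absolutely summable too. This proves both inequalities for Ψ.

In general, $[G,X]=R^{-1}[\Psi,RXR^{-1}]R$ in the first m−1 columns, and (13) applies. The last assertion follows from $G-\Psi=R^{-1}[\Psi,R-R_{11}I]$ by letting m → ∞. □

Put

$$\tau_q=\sum_{k\ge q}|c_k|,\qquad\varepsilon_q=(q+1)|c_q|+\sum_{j-i\ge q}|G_{ij}-c_{j-i}| .$$

By Lemma 4, $\varepsilon_q\to0$. Note that $\varepsilon_q$ does not depend on m.

**Theorem 4** *Let $(A,r^{(0)})$ be of Szegő type for ψ. There is $\gamma_0>0$ such that, whenever $\gamma:=m\tau_q+\varepsilon_q\le\gamma_0$,*

$$c\,m|c_q|-C(\gamma^2+\varepsilon_q)\ \le\ \|B_m-I\|\ \le\ C\gamma. \tag{15}$$

*If, in addition, the closure of the numerical range of A excludes the origin, then*

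$$\left|\frac{\|r^{(k)}\|^2}{\|\tilde r^{(k)}\|^2}-1\right|\le C\gamma\qquad(k<m). \tag{16}$$

Proof. For $m\le q+1$ we have $B_m=I$ and the assertions are trivial. Let $m>q+1$, and let $U_m$ be the Arnoldi basis. We seek $V_m=U_m(I+X)$, where X is small and upper triangular, with real diagonal and $X_{11}=0$. Such a matrix is the basis generated by (2) as soon as two conditions hold:

- (a) $X+X^H+X^HX$ vanishes at the positions with $0\le j-i\le q$;
- (b) $(I+X)^{-1}G(I+X)=G+(I+X)^{-1}[G,X]$ vanishes at the positions with $j-i\ge q$ and $j<m$.

Indeed, $Av_j$ is then a combination of the orthonormal vectors $v_{j-q+1},\dots,v_{j+1}$, with a positive last coefficient.

Write $X=X'+X''$, where X′ is supported on $0\le j-i\le q$ and X″ on $j-i>q$. Condition (a) says that

$$X'=N_1(X):=-\Lambda(X^HX),$$

where Λ keeps the diagonals $0,\dots,q$ and halves the main one.

Let the subscript f denote restriction to the positions in (b). In the first m−1 columns, $[G,X'']$ is supported on these positions. By Lemma 4 and a dimension count, the map $\mathcal LX''=[G,X'']_f$ is invertible, and $\|\mathcal L^{-1}Z\|_v\le C|Z|_1$. Given (a), condition (b) says that

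$$X''=X_0-\mathcal L^{-1}\Big([G,N_1(X)]+\big((I+X)^{-1}-I\big)[G,X]\Big)_f,\qquad X_0:=-\mathcal L^{-1}G_f .$$

Together, the two conditions have the form $X=X_0+N(X)$ with $N(0)=0$. By (13) and Lemma 4, on a fixed small ball,

$$\|N(X)-N(Y)\|_v\le C(\|X\|_v+\|Y\|_v)\|X-Y\|_v .$$

Also $|G_f|_1\le\gamma$. For small $\gamma_0$, the contraction principle gives a solution with $\|X\|_v\le C\gamma$ and $\|X-X_0\|_v\le C\gamma^2$. This proves the upper bound in (15).

For the lower bound put $d_j=R_{jj}$, so that $G_{j+1,j}=d_j/d_{j+1}$. The $d_j$ have bounded variation and are bounded away from zero. Hence $\sum_i|d_i/d_{i+q}-1|\le Cq$. Put $y_0=0$ and

$$y_i=(d_i/d_{i+q+1})(X_0)_{i,i+q+1}.$$

On the diagonal $j-i=q$, the equation $\mathcal LX_0=-G_f$ reads

$$y_i-y_{i-1}=(d_i/d_{i+q})\,G_{i,i+q}.$$

Summation gives $y_{m-q-1}=mc_q+O(\varepsilon_q)$. The entries of $B_m$ and $X_0$ at position $(m-q-1,m)$ differ by $O(\gamma^2)$, so the lower bound follows.

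Finally, let $g_k$ be the GMRES residual norm. From (15) we get $|s_k^{-2}-g_k^{-2}|\le C\gamma g_k^{-2}$ for $k<m$. Apply the identity in (4) to both methods at the steps k and k−1. This gives

$$\big|\|\tilde r^{(k)}\|^{-2}-\|r^{(k)}\|^{-2}\big|\le C\gamma g_k^{-2}.$$

Under the assumption on the numerical range, the inequality in (4) for FOM gives $\|r^{(k)}\|\le Cg_k$. This proves (16). □

Let $q(m,\delta)$ be the least positive integer such that $\|B_m-I\|\le\delta$ for every $q\ge q(m,\delta)$.

**Theorem 5** *Let $(A,r^{(0)})$ be of Szegő type for ψ, and fix δ > 0.*

*1. If only finitely many $c_k$ are nonzero, then $q(m,\delta)$ is bounded in m.*

*2. If $\tau_q=O(q^{-r})$ for some r > 0, then $q(m,\delta)=O(m^{1/r})$.*

*3. Let $\rho=\limsup_k|c_k|^{1/k}$. If ρ < 1, that is, if the curve is analytic, then $q(m,\delta)=O(\log m)$. If moreover ρ > 0 and δ is sufficiently small, then*

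$$\limsup_{m\to\infty}\frac{q(m,\delta)}{\log m}=\frac1{\log(1/\rho)}. \tag{17}$$

Proof. All the upper bounds follow at once from (15).

For the lower bound in (17), fix $\rho_1\in(\rho,1)$. Take k → ∞ with $|c_k|^{1/k}\to\rho$, and let q maximize $|c_j|\rho_1^{-j}$ over $j\ge k$. Then

$$|c_q|\ge(1-\rho_1)\tau_q,\qquad |c_q|^{1/q}\to\rho.$$

Put $m=\lfloor t/\tau_q\rfloor$ with a small fixed t > 0. By (15),

$$\|B_m-I\|\ge c(1-\rho_1)t-Ct^2-o(1).$$

For small t this eventually exceeds a fixed $\delta_0>0$. Thus $q(m,\delta)>q$ for $\delta\le\delta_0$, while $\log m\sim q\log(1/\rho)$. □

It remains to verify (12) from spectral information.

**Theorem 6** *Let $\sum_k k^2|c_k|<\infty$. Let A be normal, and let the spectral measure of $r^{(0)}$ be the image under ψ of $\omega|\psi'|^2|dw|/2\pi$ on the unit circle. Suppose that ω > 0 and that its Fourier coefficients satisfy $\sum_k|k||\hat\omega_k|<\infty$. Then $(A,r^{(0)})$ is of Szegő type for ψ.*

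Proof. Define polynomials $E_j$ by $1/(\psi(\zeta)-z)=\sum_{j\ge1}E_j(z)\zeta^{-j}$. Then $E_1=1$ and $zE_j=\sum_i\Psi_{ij}E_i$. Logarithmic differentiation of (14) gives

$$\frac{\psi'(w)}{\psi(\zeta)-\psi(w)}=\frac1{\zeta-w}+w^{-2}\,\frac{f_y}{f}(1/\zeta,1/w).$$

Hence $\psi'(w)E_j(\psi(w))=w^{j-1}+\chi_j(w)$, where $\chi_j$ contains only negative powers. Since $\sum k^2|c_k|<\infty$, the coefficients of all the $\chi_j$ together are absolutely summable.

Call a matrix *summable* if its entries are absolutely summable. Let Γ be the Gram matrix of the vectors $E_j(A)v_1$. By the last paragraph, Γ differs from the Toeplitz matrix $(\hat\omega_{i-j})$ by a summable matrix. Bessel's inequality gives $\Gamma\ge(\min\omega)I$.

By the Wiener–Lévy theorem, $\omega=|d|^2$ with $d=\sum_{k\ge0}d_kw^{-k}$, where $d_0>0$ and $\sum k|d_k|<\infty$, and 1/d is of the same form. Let $D=(d_{j-i})$ be the corresponding upper triangular Toeplitz matrix. The absolute sum of the entries of $D^HD-(\hat\omega_{i-j})$ is at most

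$$\sum_{l\ge1}\Big(\sum_{k\ge l}|d_k|\Big)^2<\infty.$$

Hence $D^{-H}\Gamma D^{-1}=I+Z\ge cI$ with Z summable.

Eliminate a leading n×n block of I+Z. The inverse of that block has entries bounded by 1/c. The Schur complement is therefore $I+Z'$, where the absolute sum of Z′ tends to zero as n → ∞. For large n, the contraction principle solves $Y'+Y'^H+Y'^HY'=Z'$ with Y′ small, summable and upper triangular, with real diagonal.

It follows that $I+Z=(I+Y)^H(I+Y)$, where $I+Y$ is upper triangular with positive diagonal, and both Y and $(I+Y)^{-1}-I$ are summable. The matrix $R=D^{-1}(I+Y)^{-1}$ transforms the vectors $E_j(A)v_1$ into the Arnoldi basis, and it satisfies (12). □

## 5 Model problems

**Random initial residuals.** Let $A_N$ be normal matrices of order N with spectra in K, where $0\notin K$. Suppose that their eigenvalue distributions converge weakly to a measure μ that fills K. For a standard Gaussian vector r and continuous f, the variance of $r^Hf(A_N)r/N$ is O(1/N). So the spectral measure of r converges to μ in probability. By Theorem 3, for each fixed large q, the conclusions of Theorem 2 hold with probability tending to one, simultaneously for all m.

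The same is true for arbitrary right hand sides if $x^{(0)}$ is Gaussian and is scaled so that $\|b\|/\|x^{(0)}\|\to0$. The limiting spectral measure is then proportional to $|z|^2\mu$, which also fills K.

**Convection–diffusion.** Take the centered five-point discretization of $-\Delta u+\alpha u_x$ used in [10]. Fix its mesh Péclet number $p\ne0$, and add σI with σ > 0, as in an implicit time step. With periodic boundary conditions the matrix is normal, and its eigenvalues sample the function

$$\sigma+4-2\cos s-2\cos t+2ip\sin s .$$

The range K of this function is convex and lies in $\operatorname{Re}z\ge\sigma$. The function is Lipschitz, so the limiting eigenvalue distribution μ dominates a multiple of area on K. Hence, for Gaussian initial residuals and any fixed large q, (10) holds for all m with probability tending to one. This is true however large p is.

With Dirichlet conditions the matrix is not normal, but it differs from the periodic one by a bounded matrix of rank o(N). The numbers $(A^iv_1)^HA^jv_1$ therefore have the same limits. The first m steps of IOM(q) depend continuously on finitely many of these numbers. Apply Theorem 2 to multiplication by z on $L^2(\mu)$. It shows that (10), with C doubled, holds for each fixed m with probability tending to one. So a single q serves for every prescribed tolerance on sufficiently fine grids.

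**Banded Toeplitz matrices.** Suppose that the symbol is injective on the unit circle and has nonzero derivative there. Its image is then an analytic Jordan curve. After scaling, Theorem 6 applies to the doubly infinite matrix with a coordinate vector as initial residual. The first m steps are exactly the same for a finite Toeplitz matrix, provided that this coordinate lies more than m bandwidths from both ends. By Theorem 5, a nearly orthonormal basis of dimension m costs O(m log m) vector operations in the orthogonalization, instead of order m².

## 6 Conclusions and remarks

For normal matrices satisfying the area condition, with the origin outside the convex hull of K, Saad's conjecture holds in a strong form. The parameter q need not grow with m at all, and the basis need not be well conditioned. For problems of Szegő type, a well conditioned basis is obtained by choosing q according to the smoothness of the spectral curve. In neither result does the size of $A-A^H$ play a role.

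Several questions remain. Lemma 3 uses compactness, so it gives no explicit value of $q_0$. Our example shows that the area condition cannot be dropped from the assertion that IOM(q) never breaks down, but we do not know whether it can be dropped from Part 1 of Theorem 2. We have not proved convergence for all m on general nonnormal matrices. Finally, Theorem 4 does not cover curves with corners, and Theorem 6 does not cover spectral measures spread over a region.
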